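# EFFICIENT ESTIMATION OF THE REGRESSION VECTOR WHEN THE ERRORS HAVE A NORMAL CENTRE AND ARBITRARY TAILS: AN EXACT CONDITION ON THE DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the linear model $X=C\theta+\sigma\varepsilon$, where $C$ is a known $n\times p$ matrix of rank $p$, the number $p$ may grow with $n$, and $\theta$ and $\sigma$ are unknown. The errors are independent and have the standard normal density $\phi$ on $(-d,d)$, where $d>\Phi^{-1}(3/4)$ is known. Their tails are arbitrary and may differ from one observation to another. Let $V$ be the column space of $C$, let $h_1,\dots,h_n$ be the leverages, and put $I(d)=\int_{-d}^d y^2\phi(y)\,dy$.

We prove that all contrasts $a^T\theta$ have uniformly asymptotically normal estimators with variance $\sigma^2a^T(C^TC)^{-1}a/I(d)$ if and only if

$$\sup_{w\in V,\ |w|=1}\ \sum_{i=1}^n\min\left(w_i^2,\,e^{-\gamma/h_i}\right)\longrightarrow0\qquad\text{for every }\gamma>0 .$$

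No design permits a smaller variance. The condition holds whenever $\max_i h_i\log(p+1)\to0$. For designs with comparable leverages it is equivalent to $p\log(p+1)=o(n)$.

The variance is attained by a redescending M-estimator, even when the values of the tail errors are chosen by an adversary who sees the whole sample. Sheahan (1979) obtained a larger variance, for fixed $p$, identically distributed errors and designs with $p$ distinct rows. Our lower bounds apply to all estimators, but they use tails that vary with the observation. We do not give a fast algorithm.

## 1. INTRODUCTION

The M-estimators of Huber (1964) are in general biased when the errors are asymmetric. Collins (1976) showed that the bias can be removed in the location problem if the error distribution is normal in the centre, however it behaves in the tails. Sheahan (1979) carried this over to regression for a special class of designs. The purpose of this paper is to find the smallest asymptotic variance in the regression problem, and all the designs for which it can be attained, when each observation may have its own tails. We begin with the background.

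Fix $d>0$ with $\alpha=2\Phi(-d)<\frac12$. Let $F$ be the class of distributions that have density $\phi$ on $(-d,d)$, and put

$$k=\Phi^{-1}\left(\tfrac{1+\alpha}2\right)<d,\qquad I(x)=\int_{-x}^xy^2\phi(y)\,dy .$$

The restriction on $\alpha$ is needed for identifiability. Without it, one distribution could have density $\phi(x)$ on $(-d,d)$ and $\phi(x-2d)$ on $(d,3d)$. The model is

$$X=C\theta+\sigma\varepsilon .\tag{1.1}$$

Sheahan took the errors to be independent with a common distribution in $F$. He kept $p$ fixed and required $C$ to consist of $p$ linearly independent rows, each repeated in a positive limiting proportion. His main theorem says that, for $\sigma=1$ and a smooth odd $\psi$ that is non-negative on $[0,\infty)$ and vanishes outside $[-(d-k),d-k]$, Newton's method started from the group medians gives an M-estimator with

$$n^{1/2}(T_n-\theta)\xrightarrow{\mathcal D}N\left(0,\ C_0^{-1}\frac{\int\psi^2\phi}{(\int\psi\phi')^2}\right),\qquad C_0=\lim \frac{C^TC}n .\tag{1.2}$$

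The infimum of the scalar factor is $1/I(d-k)$. He also treated unknown scale.

Collins, Sheahan and Zheng (1986) allowed other specifications of the centre, still essentially with repeated rows. Sheahan (1988) considered regression together with scale, Hlynka, Sheahan and Wiens (1990) the choice of the support of $\psi$, and Lind, Mehra and Sheahan (1992) other starting values and the relaxation of the repetition assumption. To our knowledge, all of this work keeps $p$ fixed and the errors identically distributed.

For growing $p$, Huber (1973) showed that vanishing maximum leverage is the condition for asymptotic normality of all least squares contrasts. The corresponding theorems for M-estimators ask for much more. Portnoy (1985) and Mammen (1989) require roughly $p^{3/2}=o(n)$ for balanced designs, and for non-monotone $\psi$ their conclusions concern some root of the estimating equation. Smucler (2016) treats the global minimizer of a bounded loss, under symmetric unimodal errors and essentially $p^3=o(n)$. Lei, Bickel and El Karoui (2018) allow $p$ proportional to $n$ for single coordinates, with convex losses and further conditions on the design. Diakonikolas, Gao, Kane, Pensia and Xie (2026) find minimax rates for Gaussian covariates when the contamination may also enter the centre.

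We now state our result. Let $\mathcal I$ be the class of laws of vectors $\varepsilon$ with independent components, each having some distribution in $F$. Let $\mathcal A$ be the class of laws for which there is a standard normal vector $Z$, on the same probability space, with

$$\varepsilon_i=Z_i\ \text{ if }|Z_i|<d,\qquad|\varepsilon_i|\ge d\ \text{ if }|Z_i|\ge d .\tag{1.3}$$

The tail values in (1.3) may depend on one another and on all of $Z$. We have $\mathcal I\subset\mathcal A$, since $Z$ can be obtained by redrawing each tail error from the normal tails.

Let $V$ be the column space of $C$, let $W$ be its unit sphere, and let $H$ be the orthogonal projection onto $V$. Put $h_i=H_{ii}$, $h=\max_ih_i$, and

$$D_n(\gamma)=\sup_{w\in W}\sum_{i=1}^n\min\left(w_i^2,e^{-\gamma/h_i}\right),\tag{1.4}$$

where $e^{-\gamma/0}=0$.

**(1.5) THEOREM:** *Fix $d$ with $\alpha<\frac12$, and let $C=C_n$ be any sequence of designs of full column rank. The following are equivalent.*

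*a) $D_n(\gamma)\to0$ for every $\gamma>0$.*

*b) There is a location equivariant estimator $T_n$, computed without knowledge of $\sigma$, such that*

$$\frac{a^TT_n-a^T\theta}{\sigma\{a^T(C^TC)^{-1}a\}^{1/2}}\xrightarrow{\mathcal D}N\left(0,\frac1{I(d)}\right)\tag{1.6}$$

*uniformly in $a\ne0$, in $\theta$, in $\sigma>0$ and in the error law in $\mathcal A$.*

*c) For $\sigma=1$ and every sequence $a=a_n\neq0$, some estimator of $a^T\theta$, put in place of $a^TT_n$, satisfies (1.6) uniformly in $\theta$ and in the error law in $\mathcal I$.*

*Whatever the designs and the sequence $a_n$, the uniform convergence in c) cannot hold with a smaller positive variance.*

Condition a) holds if $h\log(p+1)\to0$, and for bounded $p$ it reduces to $h\to0$; see (3.3). In particular it holds for Sheahan's designs. There the factor $1/I(d-k)$ is replaced by $1/I(d)$, which for $\alpha=\frac14$ is $3.6$ instead of $8.0$. For fixed $p$ this constant is the expected one. The main content of the theorem is that it decides, for each sequence of designs, whether the constant can be attained.

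Section 2 collects the tools, and Section 3 defines the estimators. Section 4 studies the estimating equation under normal errors. Section 5 shows that its relevant root can be recovered from the actual data, given an approximate scale. Section 6 proves the lower bounds. Section 7 treats unknown scale, completes the proof and discusses its limits.

## 2. MATHEMATICAL PRELIMINARIES

We write $|v|$ for the Euclidean norm and $\|v\|$ for the supremum norm of a vector or a function. The coordinate vectors are $e_i$, and $\phi_\tau$ is the $N(0,\tau^2)$ density. Scalar functions act on vectors coordinatewise, and $K$ denotes constants that do not depend on $n$. Parameters, contrasts and distributions may vary arbitrarily with $n$, so the limits we prove are uniform in them. For $v\in V$ we have $|v_i|=|\langle He_i,v\rangle|\le h_i^{1/2}|v|$.

We use the following known results. For (2.1) and (2.2) see Boucheron, Lugosi and Massart (2013), for (2.3) and (2.4) Ledoux and Talagrand (1991), and for (2.5) Kulesza and Taskar (2012). Throughout this section the $\xi_i$ are independent, with $E\xi_i=0$ and $|\xi_i|\le1$.

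**(2.1)** If $f$ is $L$-Lipschitz and $Z$ is a standard normal vector, then $P\{|f(Z)-Ef(Z)|>t\}\le2e^{-t^2/(2L^2)}$ and $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$.

**(2.2)** If $f$ is convex and $L$-Lipschitz, then $P\{f(\xi)>Ef(\xi)+t\}\le e^{-t^2/(8L^2)}$.

**(2.3)** (Symmetrization and contraction.) Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz with $f(0)=0$, let $T\subset\mathbb R^n$ be bounded, and let the $\xi_i'$ be independent random signs. Then $E\sup_{t\in T}|\sum\xi_if(t_i)|\le4E\sup_{t\in T}|\sum\xi_i't_i|$.

**(2.4)** (Dual Sudakov inequality.) Put $\omega=E\|HZ\|$. The ball $\{v\in V:|v|^2\le x\}$ contains a $\zeta$-net for $\|\cdot\|$ with at most $\exp(Kx\omega^2/\zeta^2)$ points.

**(2.5)** If $L$ is positive semi-definite, then $P\{B=S\}=\det L_S/\det(\mathrm{Id}+L)$ defines a random set of indices $B$. It satisfies $P\{S\subset B\}=\det\,(L(\mathrm{Id}+L)^{-1})_S$. Here the subscript $S$ denotes a principal submatrix.

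Most of the work is done under the condition

$$\sum_ie^{-\gamma/h_i}\to0\qquad\text{for every }\gamma>0 .\tag{2.6}$$

It implies $p/n\le h\to0$. It also implies $\omega\to0$, because for $t\ge t_0>0$,

$$P\{\|HZ\|>t\}\le2e^{-t^2/4}\sum_ie^{-t_0^2/(4h_i)} .$$

The next lemma is a qualitative form of the dimension-free Rudelson inequality of van Handel (2018, Theorem 7.1). We give a direct proof, in the manner of the online row sampling of Cohen, Musco and Pachocki (2016).

**(2.7) LEMMA:** *Under (2.6), $\sup_{w\in W}|\sum\xi_iw_i^2|\to0$ in probability and in mean.*

**Proof:** Let $u_i$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Then $\sum u_iu_i^T=\mathrm{Id}$ and $|u_i|^2=h_i$. Omit zero rows, and order the others so that $h_1\le h_2\le\cdots$. Fix $0<\gamma\le1$ and take $n$ so large that $h\le\gamma^2/32$. Set

$$A_0=\gamma\,\mathrm{Id},\qquad A_i=A_{i-1}+(\gamma-\xi_i)u_iu_i^T,\qquad l_i=u_i^TA_{i-1}^{-1}u_i .$$

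Let $\tau$ be the first $i$ with $l_i>2h_i/\gamma$, and $\tau=\infty$ if there is none. The event $\{\tau>i\}$ depends only on $\xi_1,\dots,\xi_{i-1}$. For $i<\tau$ we have $l_i\le\gamma/16$, so by induction $A_i$ is positive definite.

Fix $j$, and put $Y_i=u_j^TA_i^{-1}u_j$ and $q=\gamma^2/(2h_j)$. For $i<\min(j,\tau)$, the Sherman–Morrison formula gives

$$\frac{Y_i}{Y_{i-1}}=1-\frac{x_i(\gamma-\xi_i)}{1+(\gamma-\xi_i)l_i}\le\exp\{x_i(\xi_i-\gamma+8l_i)\},\qquad x_i=\frac{(u_j^TA_{i-1}^{-1}u_i)^2}{Y_{i-1}}\le l_i .$$

The ordering of the rows gives $qx_i\le\gamma$. By Hoeffding's lemma, the conditional mean of $(Y_i/Y_{i-1})^q$ is at most

$$\exp\{qx_i(qx_i/2-\gamma+8l_i)\}\le1 .$$

Thus $Y^q_{\min(i,\tau-1)}$, $0\le i<j$, is a supermartingale. On $\{\tau=j\}$ we have $Y_{j-1}>2Y_0$, and so $P\{\tau=j\}\le2^{-\gamma^2/(2h_j)}$.

By (2.6), $P\{\tau=\infty\}\to1$. On this event the last $A_i$ is positive definite, which means that $\sum\xi_iw_i^2<2\gamma$ on $W$. The same argument applies to $-\xi$. Convergence in mean follows because the supremum is at most 1. □

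We need a nonlinear version that holds at all scales simultaneously. Estimates of a related kind occur in the sparsification of loss functions (Jambulapati, Lee, Liu and Sidford (2023)).

**(2.8) LEMMA:** *Assume (2.6). Let $g$ be a fixed continuous function on $\mathbb R$ with a finite limit $g(\infty)$ as $|t|\to\infty$. Then*

$$\sup_{v\in V,\ v\ne0}|v|^{-2}\Big|\sum_i\xi_iv_i^2g(v_i)\Big|\xrightarrow P0 .$$

**Proof:** The functions $g$ with this property form a linear space that is closed under uniform limits. By (2.7) it contains the constants. After subtracting $g(\infty)+\{g(0)-g(\infty)\}\min(1,t^{-2})$, any $g$ vanishes at $0$ and at $\infty$. Writing $f(t)=t^2g(t)$, we therefore need consider only two cases:

(i) $f(t)=\min(t^2,1)$, in which case we put $\tau=1$;

(ii) $f$ is Lipschitz, has compact support, and vanishes on $[-\tau,\tau]$ for some $\tau>0$.

Put $x_0=\tau^2/h$, so that $x_0\to\infty$. If $|v|^2\le x_0$ then $\|v\|\le\tau$. These vectors are covered by (2.7) in case (i), and contribute nothing in case (ii). For $x\ge x_0$ let

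$$M_x=\sup\Big\{\Big|\sum\xi_if(v_i)\Big|:v\in V,\ |v|^2\le x\Big\}.$$

On this ball $\sum f(v_i)^2\le Kx$.

In case (i), (2.3) applied to the vectors $(v_i^2)_i$, together with (2.7), gives $\sup_xEM_x/x\to0$.

In case (ii), take the net (2.4) with $\zeta=\omega^{1/2}$. A point of the ball has at most $x/\tau^2$ coordinates exceeding $\tau$ in absolute value. Replacing it by a net point therefore changes the sum by at most $K\zeta x$. Hoeffding's maximal inequality on the net gives

$$EM_x\le K\omega^{1/2}x+K\{x(1+x\omega)\}^{1/2}.$$

So in this case too $\sup_{x\ge x_0}EM_x/x\to0$.

Now $M_x$ is a convex, $Kx^{1/2}$-Lipschitz function of $\xi$. Fix $\gamma>0$. By (2.2), for large $n$ we have $P\{M_x>2\gamma x\}\le e^{-\gamma^2x/K}$ for all $x\ge x_0$. The sum of these bounds over $x=2^jx_0$, $j\ge0$, tends to zero. □

## 3. THE DESIGNS AND THE ESTIMATORS

We first show that (1.5a) yields (2.6) once we discard rows that carry a negligible part of the information. Let $C_R$ be the matrix formed by the rows of $C$ with indices in $R$.

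**(3.1) LEMMA:** *If (1.5a) holds, there are sets $R=R_n$ such that the designs $C_R$ satisfy (2.6) and*

$$(1-o(1))\,C^TC\preceq C_R^TC_R\preceq C^TC .$$

**Proof:** Fix $\gamma$, and write $D=D_n(\gamma)$ and $a_i=e^{-\gamma/h_i}$. Let $M$ be positive semi-definite, with trace 1 and range in $V$, and let $G\sim N(0,M)$. Then $\sum\min(G_i^2,a_i)\le D\max(1,|G|^2)$. Taking expectations and using $E\min(Z_1^2,1)>\frac12$, we get

$$\sum_i\min(M_{ii},a_i)\le4D .\tag{3.2}$$

The left side is the minimum of $\sum\{x_iM_{ii}+(1-x_i)a_i\}$ over $x\in[0,1]^n$. By the minimax theorem, a single $x$ makes this sum at most $4D$ for every $M$. Put $R=\{i:x_i\le\frac12\}$. Taking $M=ww^T$ gives

$$\sup_{w\in W}\sum_{i\notin R}w_i^2\le8D,\qquad\sum_{i\in R}e^{-\gamma/h_i}\le8D .$$

Now let $\gamma=\gamma_n\to0$ so slowly that $D_n(\gamma_n)\to0$. The first inequality gives $C_R^TC_R\succeq(1-8D)C^TC$, so the leverages of $C_R$ are eventually at most $2h_i$. The second then gives (2.6) for $C_R$. □

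**(3.3) LEMMA:**

*a) The condition $h\log(p+1)\to0$ implies (1.5a), and (1.5a) implies $h\to0$.*

*b) If $h/\min_ih_i$ is bounded, then (1.5a) is equivalent to $p\log(p+1)=o(n)$.*

*c) If $C$ consists of $p$ linearly independent rows repeated $n_1,\dots,n_p$ times, then (1.5a) is equivalent to $\sum_je^{-\gamma n_j}\to0$ for every $\gamma>0$.*

**Proof:** a) If $h\le\gamma$, then $D_n(\gamma)\le\sum e^{-\gamma/h_i}\le ph^{-1}e^{-\gamma/h}$, because $\sum h_i=p$. This tends to zero when $h\log(p+1)\to0$. In the other direction, the vectors $He_i/h_i^{1/2}$ show that $D_n(\gamma)\ge\min(h,e^{-\gamma/h})$.

b) Sufficiency follows from a). For necessity, note that $h_i\ge bp/n$ for some fixed $b>0$. Then (3.2) with $M=H/p$ gives $\min(b,ne^{-\gamma n/(bp)})\to0$ for every $\gamma$. Hence $p\log n=o(n)$.

c) Here $h_i=1/n_j$ in the $j$th group, and $V$ consists of the vectors that are constant on groups. Hence $D_n(\gamma)=\min(1,\sum_jn_je^{-\gamma n_j})$. The factors $n_j$ can be absorbed by changing $\gamma$. □

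Part c) shows that (1.5a) can hold while $h\log p\to\infty$. An example is one group of size about $(\log p)^{1/2}$ with all the others of size about $(\log p)^2$.

We estimate $\mu=C\theta\in V$, which determines $\theta$. The left side of (1.6) has the form $\langle w,\hat m-\mu\rangle/\sigma$, where $\hat m=CT_n$ and $w\in W$ is proportional to $C(C^TC)^{-1}a$. Every $w\in W$ arises in this way.

Let $\Psi$ be the class of odd, twice continuously differentiable, piecewise polynomial functions of compact support that are non-negative on $[0,\infty)$ and not identically zero. For $\psi\in\Psi$ and $1\le r\le2$, put

$$\lambda(\psi,r)=E\psi'(rZ_1)=\frac{E[Z_1\psi(rZ_1)]}r>0,\qquad\lambda_\psi=\min_{1\le r\le2}\lambda(\psi,r),\qquad\eta_\psi=\frac{\lambda_\psi}{4\|\psi''\|}.\tag{3.4}$$

Our starting value is the winner of a family of pairwise tests, as in Birgé (2006) and Baraud, Birgé and Sart (2017). A sign test separates two candidate values that are far apart, and a redescending score separates two that are close. We choose between these tests separately for each observation.

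Put $c=(d-k)/5$ and $k_j=k+jc$. Fix $\psi_*\in\Psi$ vanishing outside $[-c,c]$. Let $\chi$ be the even function that is $0$ on $[0,k_2]$, is $1$ on $[k_3,\infty)$, and is linear in between. For a trial scale $s>0$ and $m,m'\in V$, set

$$q(x,t)=\{1-\chi(t)\}\,t\,\psi_*(x)+\chi(t)\,t|t|\operatorname{sign}x,$$

$$Q_s(m,m')=\sum_iq\left(\frac{X_i-(m_i+m_i')/2}s,\ \frac{m_i'-m_i}{2s}\right).$$

Note that $Q_s(m,m')=-Q_s(m',m)$.

**(3.5) DEFINITION:** *The starting value $\tilde m(s)$ is the point $m\in V$ such that $Q_s(m,m')<0$ for all $m'\in V$ other than $m$. By antisymmetry there is at most one such point. If there is none, put $\tilde m(s)=HX$.*

From now on $\delta>0$ is so small that $2\delta<d$ and $e^{3\delta}k_1<k_2$. In particular $e^{3\delta}<2$. Choose $\psi_\delta\in\Psi$ with $\psi_\delta(x)\le x$ for $x\ge0$, with equality on $[0,d-2\delta]$, and with $\psi_\delta=0$ on $[d-\delta,\infty)$. Let $\rho_\delta$ be a primitive of $\psi_\delta$, and put $\eta_\delta=\min(\delta,\eta_{\psi_\delta})$.

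**(3.6) DEFINITION:** *The estimator $\hat m(s,\delta)$ is the minimizer of $\sum_i\rho_\delta((X_i-m_i)/s)$ over*

$$\{m\in V:\|m-\tilde m(s)\|\le s\eta_\delta/2\},$$

*if this minimizer is unique. Otherwise $\hat m(s,\delta)=\tilde m(s)$.*

Both estimators are location equivariant. They are semialgebraic functions of $X$, and hence measurable.

## 4. THE ESTIMATING EQUATION UNDER NORMAL ERRORS

Near the true value, the tail errors make no contribution to the estimating equation, so they may be replaced by the $Z_i$. The resulting equation has a root that is an odd Lipschitz function of $Z$. Oddness removes the bias, and the Lipschitz property controls the fluctuations. Poincaré inequalities were applied to fixed-design M-estimators by Lei, Bickel and El Karoui (2018).

**(4.1) THEOREM:** *Assume (2.6). Fix $\psi\in\Psi$, let $r\in[1,2]$ be non-random, and put $Y=rZ$ and $\lambda=\lambda(\psi,r)$. There is a random vector $U\in V$ with the following properties.*

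*a) $\|U\|\xrightarrow P0$, and $H\psi(Y-U)=0$ with probability tending to one.*

*b) With probability tending to one, $\sum\psi'(Y_i-u_i)v_i^2\ge\frac12\lambda_\psi|v|^2$ for all $v\in V$ and all $u$ with $\|u\|\le\eta_\psi$.*

*c) $\sup_{w\in W}E\big(\langle w,U\rangle-\lambda^{-1}\sum w_i\psi(Y_i)\big)^2\to0$.*

**Proof:** Let $\Omega$ be the set of $y\in\mathbb R^n$ such that $\sum\psi'(y_i)w_i^2\ge\frac34\lambda_\psi$ for all $w\in W$. This set is symmetric about the origin. By (2.7), $P\{Y\in\Omega\}\to1$, and b) follows from the definition of $\eta_\psi$.

*Step I: construction of $U$.* Put $L=\|\psi'\|$, let $\bar t$ be the point of $[-\eta_\psi,\eta_\psi]$ nearest to $t$, and set

$$g(y,t)=\psi(y-\bar t)-L(t-\bar t).$$

This function is $L$-Lipschitz in $y$ and satisfies $g(-y,-t)=-g(y,t)$. Also $-\partial g/\partial t\ge\psi'(y)-\lambda_\psi/4$ for $|t|\ne\eta_\psi$.

For $y\in\Omega$, the map $u\mapsto-Hg(y,u)$ on $V$ is therefore the gradient of a strongly convex function with modulus $\lambda_\psi/2$. It has a unique zero $U(y)$, and $U(-y)=-U(y)$. If $y,y'\in\Omega$ have zeros $u,u'$, then

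$$\tfrac12\lambda_\psi|u-u'|^2\le\langle g(y,u')-g(y,u),u-u'\rangle=\langle g(y,u')-g(y',u'),u-u'\rangle\le L|y-y'|\,|u-u'| .$$

So $U$ is $2L/\lambda_\psi$-Lipschitz on $\Omega$. By Kirszbraun's theorem it extends to a map $\mathbb R^n\to V$ with the same constant. Replace the extension by its odd part, which leaves it unchanged on $\Omega$. The required vector is $U=U(Y)$.

*Step II: proof of a).* The coordinate $U_i$ is an odd, $Kh_i^{1/2}$-Lipschitz function of $Z$. By (2.1) and (2.6),

$$P\{\|U\|>t\}\le2\sum_ie^{-t^2/(Kh_i)}\to0\qquad\text{for every }t>0 .$$

On the set $\Omega'=\{y\in\Omega:\|U(y)\|\le\eta_\psi\}$ we have $H\psi(y-U(y))=0$, and $P\{Y\in\Omega'\}\to1$.

*Step III: proof of c).* The function $R(y)=\langle w,U(y)\rangle-\lambda^{-1}\sum w_i\psi(y_i)$ is odd and $K$-Lipschitz. Put

$$\Lambda=\operatorname{diag}\psi'(y-U(y)),\qquad\Lambda_0=\operatorname{diag}\psi'(y),$$

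and let $A$ be the symmetric operator $H\Lambda$ on $V$. It is invertible for $y\in\Omega'$.

The derivative of a Lipschitz map vanishes almost everywhere on its zero set. Hence $H\Lambda(\mathrm{Id}-U')=0$ almost everywhere on $\Omega'$, and there

$$\nabla R=\Lambda A^{-1}w-\lambda^{-1}\Lambda_0w .$$

At $y=Y$, the operator norm of $\Lambda-\Lambda_0$ is at most $\|\psi''\|\,\|U\|$, which tends to zero in probability. By (2.7), so does the operator norm of $A-\lambda\,\mathrm{Id}$. Thus $|\nabla R(Y)|\to0$ in probability, uniformly in $w$. The gradient is bounded and $ER(Y)=0$, so the variance inequality in (2.1) gives c). □

## 5. CONSISTENCY AND ASYMPTOTIC NORMALITY

In this section (2.6) holds, the error law is in $\mathcal A$, and $\delta$ is fixed. The trial scale $s$ is non-random, with

$$1\le r=\sigma/s\le e^{3\delta}.\tag{5.1}$$

We keep the notation $Y=rZ$. If $\psi\in\Psi$ vanishes outside $[-b,b]$, then (1.3) gives

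$$\psi(r\varepsilon_i-t)=\psi(Y_i-t)\qquad\text{for }|t|\le d-b,\tag{5.2}$$

because both sides are zero when $|Z_i|\ge d$.

**(5.3) THEOREM:** (Consistency of the starting value.) *Let $U$ be the vector given by (4.1) for $\psi_*$. Then $P\{\tilde m(s)=\mu+sU\}\to1$. In particular, $\|\tilde m(s)-\mu\|/s\xrightarrow P0$.*

**Proof:** We work on the event that $H\psi_*(Y-U)=0$ and $\|U\|<\min(c,\,k_2-e^{3\delta}k_1)$. Its probability tends to one. Put $m=\mu+sU$ and $m'=m+2sv$, where $v\in V$. Since $\sum v_i\psi_*(Y_i-U_i)=0$,

$$Q_s(m,m')=\sum_i\big\{q(r\varepsilon_i-U_i-v_i,\,v_i)-v_i\psi_*(Y_i-U_i)\big\}.\tag{5.4}$$

We must show that this is negative for all $v\ne0$.

*Step I: removal of the tail errors.* Let $\chi_1$ be the even function that is $0$ on $[0,3d]$, is $1$ on $[4d,\infty)$, and is linear in between. Set

$$b(z,t)=1-2\cdot1\{-d<z\operatorname{sign}t<k_1\}-2\chi_1(t)\,1\{k_1\le z\operatorname{sign}t<d\}.$$

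We claim that

$$t|t|\operatorname{sign}(r\varepsilon_i-U_i-t)\le t^2b(Z_i,t)\qquad\text{for }|t|\ge k_2 .\tag{5.5}$$

By symmetry we may take $t>0$. If $-d<Z_i<k_1$, the sign is $-1$ because $rk_1+\|U\|<k_2$. If $k_1\le Z_i<d$ and $\chi_1(t)>0$, it is $-1$ because $rd+\|U\|<3d$. In all other cases $b=1$. This proves (5.5).

Where $\chi(v_i)<1$ we have $|U_i+v_i|\le c+k_3=d-c$, so (5.2) applies to $\psi_*$. Define

$$a(z,t)=-\{1-\chi(t)\}\int_0^1\psi_*'(rz-xt)\,dx+\chi(t)\Big\{b(z,t)-\frac{\psi_*(rz)}t\Big\},$$

the second term being zero for $|t|\le k_2$. Insert (5.2) and (5.5) in (5.4), and then delete $U_i$ from the arguments of $\psi_*$. Since $\psi_*'$ and $\psi_*''$ are bounded and $\chi$ vanishes near zero, the deletion changes the $i$th term by at most $K\|U\|v_i^2$. Hence

$$Q_s(m,m')\le\sum_iv_i^2\,a(Z_i,v_i)+K\|U\|\,|v|^2 .\tag{5.6}$$

*Step II: the mean.* We have $E\psi_*(rZ_1)=0$ and, for $t\ne0$,

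$$Eb(Z_1,t)\le1-2\{\Phi(k_1)-\alpha/2\}=2\{\Phi(k)-\Phi(k_1)\}<0 .$$

Further, for $t\neq0$,

$$-E\int_0^1\psi_*'(rZ_1-xt)\,dx=\frac1t\int_0^c\psi_*(x)\{\phi_r(x+t)-\phi_r(x-t)\}\,dx<0 .$$

The left side is continuous in $(r,t)$ and equals $-\lambda(\psi_*,r)$ at $t=0$. It is therefore bounded away from zero for $|t|\le k_3$ and $1\le r\le2$. So there is a constant $\kappa>0$ with $Ea(Z_1,t)\le-\kappa$ for all $t$ and $r$.

*Step III: uniformity in $v$.* The functions $t\mapsto a(z,t)$, indexed by $z$ and $r$, are uniformly bounded and equicontinuous on the circle $\mathbb R\cup\{\infty\}$. Indeed, the jump of $b$ at $t=0$ is removed by $\chi$, and $b(z,t)=1-2\cdot1\{|z|<d\}$ for $|t|\ge4d$, whatever the sign of $t$.

Hence there are a finite continuous partition of unity $(g_j)$ on the circle and real points $t_j$, not depending on $n$, such that

$$\Big|a(z,t)-\sum_jg_j(t)a(z,t_j)\Big|\le\kappa/4\qquad\text{for all }z,t,r .$$

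With the bounded variables $\xi_{ij}=a(Z_i,t_j)-Ea(Z_i,t_j)$, this gives

$$\sum_iv_i^2a(Z_i,v_i)\le-\tfrac34\kappa|v|^2+\sum_j\sum_i\xi_{ij}v_i^2g_j(v_i).$$

Apply (2.8) for each $j$, and use (5.6) and (4.1a). With probability tending to one, $Q_s(m,m')\le-\kappa|v|^2/2$ for all $v\in V$. □

**(5.7) THEOREM:** (Asymptotic linearity.) *Under the assumptions of this section, uniformly in $w\in W$,*

$$\frac{\langle w,\hat m(s,\delta)-\mu\rangle}\sigma-\sum_iw_i\frac{\psi_\delta(rZ_i)}{r\lambda(\psi_\delta,r)}\xrightarrow P0 .$$

**Proof:** Now let $U$ be the vector given by (4.1) for $\psi_\delta$, and use the variable $u=(m-\mu)/s$. With probability tending to one, $\|U\|$ and $\|\tilde m(s)-\mu\|/s$ are both less than $\eta_\delta/4$. The constraint set in (3.6) then contains $U$ and lies in $\{\|u\|<\eta_\delta\}$.

On this set, (5.2) shows that the objective has gradient $-H\psi_\delta(Y-u)$. With probability tending to one, the objective is strictly convex there by (4.1b), and its gradient vanishes at $U$ by (4.1a). Then $\hat m(s,\delta)=\mu+sU$, and (4.1c) completes the proof. □

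Since $\|w\|\le h^{1/2}\to0$, the sum in (5.7) is asymptotically normal by Lindeberg's theorem.

## 6. OPTIMALITY, AND NECESSITY OF THE CONDITION ON THE DESIGN

In this section the design is arbitrary and $\sigma=1$. The idea is as follows. The value $\mu_i$ is uncertain by about $h_i^{1/2}$, so the density of $\varepsilon_i$ is seen only after smoothing at that scale. After such smoothing, an oscillating change in the tails can imitate a change just inside $(-d,d)$. A strip of width of order $\{h_i\log(1/|w_i|)\}^{1/2}$ at each end of the interval is thereby lost for the estimation of $\langle w,\mu\rangle$.

The imitation is a form of moment matching, a device used for lower bounds by Lepski, Nemirovski and Spokoiny (1999), among others.

**(6.1) LEMMA:** *There is an absolute constant $K_0$ with the following property. If $\eta,\tau>0$, $l\ge1$ and $16\tau^2l\ge K_0\eta^2$, then there are finitely many points $x_j\in[\eta,257\eta]$ and real numbers $\nu_j$ such that*

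$$\sum_j|\nu_j|\le e^{l/4},\qquad\int\Big|\phi_\tau(y)-\sum_j\nu_j\phi_\tau(y-x_j)\Big|\,dy\le e^{-2l}.$$

**Proof:** Put $N=\lceil2l\rceil$. Let the $x_j$ be the $N$ extremal points of the Chebyshev polynomial of degree $N-1$, transferred to $[\eta,257\eta]$. Let $\nu_j$ be the value at $0$ of the $j$th Lagrange basis polynomial. The $\nu_j$ alternate in sign. Interpolating the Chebyshev polynomial itself therefore gives

$$\sum|\nu_j|=\cosh\{(N-1)\operatorname{arccosh}(1+\tfrac1{128})\}\le e^{(N-1)/8}\le e^{l/4}.$$

Apply the Hermite–Genocchi form of the interpolation remainder to $x\mapsto\phi_\tau(y-x)$, and integrate in $y$. The integral in the lemma is at most $(257\eta)^N\int|\phi_\tau^{(N)}|/N!$. The $N$th Hermite polynomial has second moment $N!$, so $\int|\phi_\tau^{(N)}|\le\tau^{-N}(N!)^{1/2}$. The bound is thus at most

$$\left(\frac{257^2e\,\eta^2}{N\tau^2}\right)^{N/2},$$

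and this is at most $e^{-N}$ if $K_0=8\cdot257^2e^3$. □

Fix $0<\eta\le d$, a sequence $\beta_n\to0$ and a sequence $w=w_n\in W$. Put

$$J=\{i:\ 0<|w_i|\le\beta_n,\ \ h_i\log(1/|w_i|)\ge K_0\eta^2\},\qquad H_0=H-ww^T .\tag{6.2}$$

If many errors were altered, they might reveal $\mu_i$ and undo the smoothing. We shall therefore alter only a random set of rows, none of which is nearly a linear combination of the others. The selection is related to restricted invertibility (Bourgain and Tzafriri (1987)) and to volume sampling (Dereziński and Warmuth (2017)).

**(6.3) LEMMA:** *For large $n$ there is a random set $B\subset J$ such that, with $\pi_i=P\{i\in B\}$,*

*a) $\pi_i\ge|w_i|^{1/2}/4$ for $i\in J$, and $P\{S\subset B\}\le\prod_{i\in S}4\pi_i$ for $S\subset J$;*

*b) $H_0+\sum_{j\notin B}e_je_j^T\succeq\frac1{16}h_i\,e_ie_i^T$ for each $i\in B$, the sum being over all rows outside $B$.*

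**Proof:** Put $h_i^0=h_i-w_i^2$ and $a_i=|w_i|^{1/2}$. For large $n$, (6.2) gives $h_i^0\ge h_i/2\ge a_i$ for all $i\in J$. Let $L$ be the Gram matrix of the vectors $(a_i/h_i^0)^{1/2}H_0e_i$, $i\in J$. Then $L_{ii}=a_i$ and $L\preceq\mathrm{Id}$, so

$$L/2\preceq L(\mathrm{Id}+L)^{-1}\preceq L .$$

Let $B^*$ be the random set of (2.5). We obtain $P\{i\in B^*\}\ge a_i/2$ and, by Hadamard's inequality, $P\{S\subset B^*\}\le\prod_{i\in S}a_i$.

For $i\in B^*$, let $\Delta_i$ be the squared distance from $H_0e_i$ to the span of the $H_0e_j$ with $j\in B^*\setminus\{i\}$. Then

$$\det L_{B^*}=(a_i\Delta_i/h_i^0)\det L_{B^*\setminus\{i\}} .$$

Summing over the values of $B^*$ gives $P\{i\in B^*,\ \Delta_i<h_i^0/4\}\le a_i/4$. So the set $B=\{i\in B^*:\Delta_i\ge h_i^0/4\}$ satisfies a).

For $i\in B$, let $v$ be the component of $H_0e_i$ orthogonal to that span, divided by $\Delta_i$. Then $H_0v=v$, $v_i=1$, and $v_j=0$ for the other $j\in B$. Also $|v|^2=1/\Delta_i\le8/h_i$. For any $x\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

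$$x_i^2=\Big(\langle v,H_0x\rangle-\sum_{j\notin B}v_jx_j\Big)^2\le2|v|^2\Big(|H_0x|^2+\sum_{j\notin B}x_j^2\Big),$$

which is b). □

**(6.4) THEOREM:** *Let $\sigma=1$ and $w=w_n\in W$. Suppose that real statistics $T=T(X)$ satisfy $T-\langle w,\mu\rangle\xrightarrow{\mathcal D}N(0,v_0)$, where $0<v_0<\infty$, uniformly in $\mu\in V$ and in the error law in $\mathcal I$.*

*a) For every $0<\eta\le d$ and $\beta_n\to0$, with $J$ as in (6.2),*

$$\frac1{v_0}\le I(d)-\{I(d)-I(d-\eta)\}\,\limsup_n\sum_{i\in J}w_i^2 .$$

*In particular, $v_0\ge1/I(d)$.*

*b) If $v_0=1/I(d)$, then $\sum_i\min(w_i^2,e^{-\gamma/h_i})\to0$ for every $\gamma>0$.*

**Proof:** Let $M\sim N(0,H_0)$ be independent of $Z$. Then $M\in V$ and $\langle w,M\rangle=0$. Unless we say otherwise, expectations are taken with $X=M+Z$. Let $N\sim N(0,v_0)$, and let $f$ be bounded and continuous. The assumed convergence is uniform, so it persists under mixing over $\mu$ and over laws in $\mathcal I$. In particular $Ef(T)\to Ef(N)$.

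We use the following observation three times. Suppose that random variables $\ell$ and $L_t$ satisfy, for each small fixed $t>0$,

$$E(L_t-1-t\ell)^2\le Kt^4,\qquad E[f(T)L_t]\to A(t),\tag{6.5}$$

where $K$ does not depend on $t$, and $A$ is differentiable with $A(0)=Ef(N)$. Then $E[f(T)\ell]\to A'(0)$. Indeed, by the Cauchy–Schwarz inequality,

$$\limsup_n\Big|E[f(T)\ell]-\frac{A(t)-A(0)}t\Big|\le K^{1/2}\|f\|\,t,$$

and we may let $t\to0$.

*Step I: a change of location.* Take $L_t=\exp(t\langle w,Z\rangle-t^2/2)$. This corresponds to $\mu=M+tw$, so $A(t)=Ef(N+t)$. With $\ell=\langle w,Z\rangle$, the second moment in (6.5) is $e^{t^2}-1-t^2$. Thus

$$E\Big[f(T)\sum_iw_iZ_i\Big]\to\frac{E[Nf(N)]}{v_0}.\tag{6.6}$$

*Step II: a change in the tails.* Take $L_t=\prod_i(1+tw_iZ_i1\{d\le|Z_i|\le b\})$, with $b>d$ and $t<1/b$. This is the density, relative to the normal law, of a member of $\mathcal I$, so $A$ is constant. The terms in the expansion of the product are orthogonal. With $\ell$ the coefficient of $t$, the second moment in (6.5) is therefore at most $e^{t^2}-1-t^2$. Applying the observation and then letting $b\to\infty$, we get

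$$E\Big[f(T)\sum_iw_iZ_i1\{|Z_i|\ge d\}\Big]\to0 .\tag{6.7}$$

*Step III: a change in the centre, imitated in the tails.* Put $u(z)=z\,1\{d-\eta<|z|<d\}$. We show that

$$E\Big[f(T)\sum_{i\in J}w_iu(Z_i)\Big]\to0 .\tag{6.8}$$

Let $g(x)=x\phi(x)1\{d-\eta<x<d\}$, so that $u(x)\phi(x)=g(x)-g(-x)$ and $\int g\le\frac12$. For $i\in J$, apply (6.1) with $\tau_i^2=h_i/16$ and $l=\log(1/|w_i|)$, and put $g_i(x)=\sum_j\nu_jg(x-x_j)$. The function $g_i$ vanishes outside $[d,258d]$, and $|g_i|\le K|w_i|^{-1/4}\phi$. For $0<t\le1$ define

$$p_i(x)=\phi(x)+\frac{tw_i}{\pi_i}\{g(x)-g(-x)\},\qquad p_i^*(x)=\phi(x)+\frac{tw_i}{\pi_i}\{g_i(x)-g_i(-x)\}.$$

Since $|w_i|/\pi_i\le4|w_i|^{1/2}$ and $|w_i|\le\beta_n$, both are probability densities for large $n$. The second defines a member of $F$. By (6.1),

$$\int|(p_i-p_i^*)*\phi_{\tau_i}|\le|w_i|^3/\pi_i .\tag{6.9}$$

Draw $B$ as in (6.3), independently of $M$, and take $\mu=M$. Given $B$, let the errors be independent, and standard normal outside $B$. On $B$ let them have the densities $p_i$ in a first experiment and the densities $p_i^*$ in a second. The second experiment is a mixture of laws in our model, so the mean of $f(T)$ in it tends to $Ef(N)$.

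Given $B$, we pass from one experiment to the other by changing one density at a time. The sum of $M$ and the errors outside $B$ is a Gaussian vector, whose covariance is the left side of (6.3b). For each $i\in B$, it is therefore distributed as $\tau_i\zeta e_i+G$, where $\zeta$ is standard normal and independent of the Gaussian vector $G$.

Thus $X$ depends on $\varepsilon_i$ only through $\varepsilon_i+\tau_i\zeta$. By (6.9), changing the $i$th density alters the mean of $f(T)$ by at most $\|f\|\,|w_i|^3/\pi_i$. After summing over $i\in B$ and averaging over $B$, the total change is at most $\|f\|\sum_J|w_i|^3\le\|f\|\beta_n$. So the mean of $f(T)$ tends to $Ef(N)$ in the first experiment also.

In the first experiment, the density of the errors relative to the normal law is

$$L_t=\sum_{S\subset J}P\{S\subset B\}\prod_{i\in S}\frac{tw_i}{\pi_i}u(Z_i).$$

The terms are orthogonal, and those with $|S|=1$ add up to $t\sum_Jw_iu(Z_i)$. By (6.3a), those with $|S|\ge2$ have total second moment at most $e^{16t^2}-1-16t^2$. Hence (6.5) holds with $A$ constant, and (6.8) follows.

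*Step IV: proof of a).* Put $d_i=d-\eta$ for $i\in J$ and $d_i=d$ otherwise, and let $\ell=\sum w_iZ_i1\{|Z_i|<d_i\}$. Subtracting (6.7) and (6.8) from (6.6) gives

$$E[f(T)\ell]\to E[Nf(N)]/v_0 .\tag{6.10}$$

By the Cauchy–Schwarz inequality,

$$\big(E[Nf(N)]/v_0\big)^2\le Ef(N)^2\cdot\liminf_n\sum_iw_i^2I(d_i).$$

Take $f(x)=\max(-b,\min(x,b))$ and let $b\to\infty$. This gives a).

*Step V: proof of b).* By (6.6) and (6.7), (6.10) also holds for $\ell=\sum w_iZ_i1\{|Z_i|<d\}$. Since $E\ell^2=I(d)=1/v_0$,

$$E\{\ell-I(d)f(T)\}^2\to I(d)^2E\{N-f(N)\}^2 .$$

With the same truncations $f$, this shows that $\ell-I(d)T\xrightarrow P0$. So $\ell$ has a normal limit.

If $\|w\|$ did not tend to zero, then along a subsequence this limit would be a convolution with one bounded, non-degenerate factor. By Cramér's theorem every convolution factor of a normal law is normal. Hence $\|w\|\to0$.

Now fix $\gamma$, take $\beta_n=\|w\|$, and choose $\eta\in(0,d]$ with $K_0\eta^2\le\gamma/4$. By a), $\sum_Jw_i^2\to0$. If $i\notin J$ and $w_i\ne0$, then $h_i\log(1/|w_i|)<\gamma/4$, that is, $e^{-\gamma/h_i}<w_i^4$. Therefore

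$$\sum_i\min(w_i^2,e^{-\gamma/h_i})\le\sum_{i\in J}w_i^2+\|w\|^2\to0 .\qquad\square$$

**(6.11) REMARK:** Suppose that $h/\min_ih_i$ is bounded and $p\log(p+1)/n\to\infty$. With positive probability, the vector $w=HZ/|HZ|$ satisfies $\|w\|^2\le K(\log n)/n$. For such $w$ and $\eta=d$, the set $J$ eventually contains every $i$ with $w_i\ne0$, and (6.4a) would give $1/v_0\le0$. So for these contrasts no estimator satisfies the hypothesis of (6.4) with any finite variance.

## 7. THE CASE OF UNKNOWN SCALE

Quantile ranges are biased by asymmetric tails, so we estimate $\sigma$ from the shape of the centre. Let $\mathcal S$ be the family of sets $\{i:b<v_i\le b'\}$ with $v\in V$ and $b,b'\in\mathbb R$. Put $\Delta=(p/n)^{1/3}$.

**(7.1) DEFINITION:** *A pair $(m,s)\in V\times(0,\infty)$ fits if, for all $S\in\mathcal S$ and $-d<x<d$,*

$$\Big|\#\Big\{i\in S:-d<\frac{X_i-m_i}s\le x\Big\}-|S|\{\Phi(x)-\Phi(-d)\}\Big|\le n\Delta .$$

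*The estimator $\hat\sigma$ is the infimum of $s$ over the pairs that fit.*

This statistic is location invariant. For each value of the count, the permitted values of $x$ form an interval. So $\hat\sigma$ is semialgebraic, and hence measurable.

**(7.2) LEMMA:** *If $p/n\to0$, then $\hat\sigma/\sigma\xrightarrow P1$, uniformly in $\theta$, $\sigma$ and the error law in $\mathcal A$.*

**Proof:** For the pair $(\mu,\sigma)$, the counts in (7.1) are those of the $Z_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a given $S$ violates (7.1) with probability at most $2e^{-n\Delta^2/2}$. By Sauer's lemma, $|\mathcal S|\le\{en/(p+1)\}^{2(p+1)}$. Since $p\log(n/p)=o(n\Delta^2)$, the true pair fits with probability tending to one.

It remains to prove a deterministic statement: if two pairs fit for each $n$, and $\Delta\to0$, then the ratio of their scales tends to one. Suppose not. After passing to a subsequence and translating and rescaling the data, we may take the pairs to be $(0,1)$ and $(m,s)$, where $s<1$ and $s\to s_0\in[0,1)$.

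Let $S$ be either $\{i:m_i>2d\}$ or $\{i:m_i\le-2d\}$. On $S$ the conditions $|X_i|<d$ and $|X_i-m_i|<sd$ exclude each other. Hence $2(1-\alpha)|S|-2n\Delta\le|S|$. Since $\alpha<\frac12$, we get $|S|=o(n)$.

Divide $(-2d,2d]$ into $\lceil\Delta^{-1/2}\rceil$ equal half-open intervals. One of them contains $m_i$ for a set $S\in\mathcal S$ of at least $n\Delta^{1/2}/K$ indices, so that $n\Delta/|S|\to0$. Along a subsequence this interval shrinks to a point $t$, and the empirical distribution of $(X_i)_{i\in S}$ converges vaguely to a measure $\nu$ of mass at most one.

Because the first pair fits, $\nu$ has density $\phi$ on $(-d,d)$. If $s_0=0$, the second pair gives $\nu$ an atom of mass at least $1-\alpha$. This is impossible, since $2(1-\alpha)>1$.

If $s_0>0$, then $\nu$ has density $\phi_{s_0}(x-t)$ on $(t-s_0d,t+s_0d)$. This interval and $(-d,d)$ each have mass $1-\alpha$, so they overlap. Two normal densities that agree on an interval are identical. Hence $s_0=1$, a contradiction. □

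Following Le Cam's discretization device, we round the estimate down to a grid:

$$\hat s_\delta=\exp\big(\delta\lfloor\delta^{-1}\log\hat\sigma\rfloor-\delta\big).$$

Put $\hat m_\delta=\hat m(\hat s_\delta,\delta)$. If $\hat\sigma$ is zero or infinite, put $\hat m_\delta=HX$.

**(7.3) THEOREM:** *Assume (2.6). There is a sequence $\delta_n\to0$, depending only on $d$ and the designs, such that*

$$\frac{\langle w,\hat m_{\delta_n}-\mu\rangle}\sigma-\frac1{I(d)}\sum_iw_iZ_i1\{|Z_i|<d\}\xrightarrow P0,\tag{7.4}$$

*uniformly in $w\in W$, $\theta$, $\sigma$ and the error law in $\mathcal A$.*

**Proof:** Fix $\delta$, and let $R_n(\delta)$ be the left side of (7.4) with $\delta$ in place of $\delta_n$. By (7.2), with probability tending to one, $\hat s_\delta$ is one of the grid points in $(e^{-3\delta}\sigma,\sigma)$. There are at most three of these. Each is non-random and satisfies (5.1). Applying (5.7) to each of them, we obtain

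$$\limsup_n\ \sup E\min(1,|R_n(\delta)|)\le3\kappa(\delta),$$

where the supremum is over $w$, $\theta$, $\sigma$ and the error law, and

$$\kappa(\delta)^2=\sup_{1\le r\le e^{3\delta}}E\left(\frac{\psi_\delta(rZ_1)}{r\lambda(\psi_\delta,r)}-\frac{Z_11\{|Z_1|<d\}}{I(d)}\right)^2 .$$

We have used here that both functions of $Z_1$ are odd and that $|w|=1$.

By (3.4) and dominated convergence, $\kappa(\delta)\to0$ as $\delta\to0$. For fixed $d$, the supremum of $E\min(1,|R_n(\delta)|)$ depends only on the design and on $\delta$. A diagonal argument now gives the sequence $\delta_n$. □

**Proof of (1.5):** Assume a). Retain only the rows in the set $R$ of (3.1). Their errors still satisfy (1.3), and $C_R$ satisfies (2.6). Define $T_n$ by $C_RT_n=\hat m_{\delta_n}$, the right side being computed from these rows.

By (7.4) and Lindeberg's theorem, (1.6) holds uniformly with $C_R$ in place of $C$. By (3.1), the ratio of $a^T(C_R^TC_R)^{-1}a$ to $a^T(C^TC)^{-1}a$ tends to one uniformly in $a$. This proves b).

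Since $\mathcal I\subset\mathcal A$, b) implies c).

Assume c), and fix $\gamma$. Choose $w_n$ attaining the supremum in (1.4), and put $a_n=C^Tw_n$. Then $a_n^T\theta=\langle w_n,\mu\rangle$ and $a_n^T(C^TC)^{-1}a_n=1$. So (6.4b) gives $D_n(\gamma)\to0$, which is a).

The last assertion of the theorem is contained in (6.4a). □

**(7.5) REMARK:** Under (1.5a), Lemma (7.2) allows $\sigma$ to be replaced by $\hat\sigma$ in (1.6). This gives confidence intervals for each contrast whose asymptotic level is correct uniformly over $\mathcal A$. The result has three limitations.

First, the lower bounds use tails that vary with $i$. When the errors are identically distributed, (1.5a) remains sufficient, but we do not claim that it is necessary or that $1/I(d)$ is optimal for every contrast. In that case slopes can be estimated adaptively for fixed $p$ (Bickel (1982)).

Second, (3.5) and (7.1) involve a search over $V$. We do not know a polynomial-time procedure with the same guarantee.

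Third, the rounding of $\hat\sigma$ means that $T_n$ is not exactly scale equivariant, although (1.6) is uniform in $\sigma$. Shifting the logarithmic grid by an independent uniform variable restores scale equivariance in distribution, and the proofs are unchanged.
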